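# A NON-NEGATIVE MOTHER WAVELET

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Walter and Shen showed that a continuous, compactly supported orthogonal scaling function can be replaced by a non-negative generator of the same space. We show that a mother wavelet can itself be non-negative. There is a strictly positive, infinitely differentiable probability density $\psi$ such that the functions $2^{j/2}\psi(2^jx-k)$, $j,k\in\mathbb Z$, suitably ordered, form a Schauder basis of $L^2(\mathbb R)$. The basis is necessarily conditional, but it is unconditional with respect to scale and has infinite approximation order. The density is $O(|x|^{-\gamma})$ for every $\gamma<1$, and no $\gamma>1$ is possible. Each weight in a bounded dyadic location-scale mixture of $\psi$ can be estimated without bias at the parametric rate. This fails for every kernel with bounded periodization.

*Key words and phrases.* non-negative wavelet, Schauder basis, Riesz product, Muckenhoupt weight, mixture density.

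## 1. Introduction.

A probability density is usually estimated by combining simple functions with coefficients computed from a sample. Histograms, positive kernel estimators and mixtures use functions which are themselves densities. Wavelet estimators use the dilates and translates
$$\psi_{jk}(x)=2^{j/2}\psi(2^jx-k),\qquad j,k\in\mathbb Z,$$
of one oscillating function. In exchange for positivity they offer a unique expansion over all scales and a high order of approximation.

One would like to have both. Janssen [J] showed that a continuous orthogonal scaling function cannot be non-negative. Walter and Shen [W-S] therefore gave up orthogonality. If $\varphi$ is such a scaling function with compact support, their function $\rho_r=\sum_k r^{|k|}\varphi(\cdot-k)$ is non-negative for $r$ close to 1, and its translates are a Riesz basis of the same space. This gives a non-negative basis at any one scale. To obtain a basis of $L^2(\mathbb R)$ from all the scales together, one needs a non-negative mother wavelet. Three facts suggest that there is none:

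a. no unconditional basis of $L^2$ consists of non-negative functions [P-S];

b. an integrable function which generates a wavelet frame has integral zero;

c. for the usual non-negative kernels the fine scales alone span $L^2$, so the full system is redundant [F-O], [B-L].

Nevertheless such a wavelet exists. Recall that a sequence is a *Schauder basis* if every element of the space has a unique norm-convergent expansion in it. We write $H^s$ for the Sobolev space and $\hat f(\xi)=\int f(x)e^{-2\pi ix\xi}dx$.

**Theorem 1.1.** *There is a function $\psi$ with the following properties.*

(i) *$\psi>0$ everywhere and $\int\psi=1$. Moreover $\psi\in H^s$ for every $s$, and $\psi(x)=O(|x|^{-\gamma})$ for every $\gamma<1$.*

(ii) *$\{\psi_{jk}\}$ is a Schauder basis of $L^2(\mathbb R)$ in every enumeration of $\mathbb Z^2$ which, for each fixed $j$, takes $k$ in the order $0,1,-1,2,-2,\dots$.*

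(iii) *Let $\Delta_jf$ be the sum of the terms of scale $j$ in the expansion of $f\in L^2$. Then $f=\sum_j\Delta_jf$ unconditionally, and $\sum_j\|\Delta_jf\|_2^2\asymp\|f\|_2^2$.*

(iv) *There is $c>0$ such that $\Delta_jf=0$ whenever $\hat f$ vanishes outside $[-c2^j,c2^j]$. Consequently, for every $s>0$,*
$$\Big\|f-\sum_{j<J}\Delta_jf\Big\|_2\le C_s2^{-Js}\|f\|_{H^s}.$$

Section 2 gives the background and Section 3 the proof. Section 4 shows that the decay exponent is best possible, and Section 5 returns to estimation.

## 2. Wavelet bases.

### 2.1. Non-negative bases.

Even with no prescribed structure, non-negative bases were found only recently. Powell and Spaeth [P-S] ruled out unconditional ones. Johnson and Schechtman [J-S] constructed a non-negative Schauder basis of $L^1$, and Freeman, Powell and Taylor [F-P-T] one of $L^2$. Freeman, Liehr and Taylor [F-L-T] have now treated every $L^p$, $1\le p<\infty$. To our knowledge, no earlier non-negative basis of $L^2(\mathbb R)$ is a wavelet system. Our proof is independent of those constructions and applies only to $L^2$.

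### 2.2. Two classical facts.

The *fibre* of $g\in L^2$ over $\omega$ is the sequence $(\hat g(l+\omega))_{l\in\mathbb Z}\in\ell^2$. For a 1-periodic function $\alpha$, we write $\alpha\cdot g$ for the function with Fourier transform $\alpha\hat g$. Null sets of frequencies are ignored.

**Fact A** (see [H-W, Chapters 2 and 7]). *Suppose that $\hat\varphi\ge0$, $\sum_l\hat\varphi(\xi+l)^2=1$, $\hat\varphi=1$ near $0$, and $\hat\varphi(2\xi)=m(\xi)\hat\varphi(\xi)$ with $m\ge0$ of period 1. Then*
$$\hat\eta(\xi)=e^{\pi i\xi}\tau(\xi),\qquad \tau(\xi)=\big(\hat\varphi(\xi/2)^2-\hat\varphi(\xi)^2\big)^{1/2},\tag{1}$$
*defines an orthonormal basis $\{\eta_{jk}\}$ of $L^2(\mathbb R)$.*

Here $\tau(\xi)=m(\xi/2+1/2)\hat\varphi(\xi/2)$, so (1) is the usual formula. The fibres of $\eta$ are unit vectors. We denote by $W_j$ the closed span of $\{\eta_{jk}\}_k$, so that $W_0=\{\alpha\cdot\eta:\alpha\in L^2(0,1)\}$.

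A periodic weight $w^2$ belongs to $A_2$ if the product of the averages of $w^2$ and $w^{-2}$ over an interval is bounded independently of the interval.

**Fact B** ([H-M-W]; see also [N-Š]). *If $w^2\in A_2$, the exponentials $e^{-2\pi ik\xi}$, $k=0,1,-1,\dots$, form a Schauder basis of $L^2((0,1),w^2d\xi)$. Equivalently, the translates of $w\cdot\eta$ in this order form a Schauder basis of $W_0$.*

### 2.3. The idea.

Walter and Shen obtain $\rho_r$ by multiplying $\hat\varphi$ by a periodic function with a peak at zero. We apply this device to a mother wavelet, with an unbounded peak. Fact B allows this.

For the result to be nearly positive, the fibres of the wavelet near zero must resemble the Fourier coefficients of non-negative periodic functions whose means are much smaller than their norms. Riesz products are such functions. We construct an orthogonal wavelet whose fibres near zero are the odd-frequency parts of Riesz products. The non-zero even frequencies are then added by an operator of square zero. The means, together with a term which covers the remaining negative values, are added by a small perturbation.

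## 3. The construction.

### 3.1. Riesz products.

Let $b=2^{16}$ and $\beta=b^{-2}$. For $n\ge1$ put $\mu_n=3(1+b+\dots+b^{n+1})$ and
$$R_n(x)=(1+\cos2\pi\mu_nx)\prod_{i=1}^n(1+\cos2\pi b^ix)=\sum_lr_n(l)e^{2\pi ilx}.$$
Then $R_n\ge0$, $0\le r_n(l)=r_n(-l)\le1$ and $r_n(0)=1$. The frequencies of $R_n$ are of two kinds.

The even ones are $l=\sum_{i=1}^n\epsilon_ib^i$ with $\epsilon_i\in\{0,\pm1\}$. The odd ones form a symmetric set $\Lambda_n$ of $2\cdot3^n$ integers. A positive element of $\Lambda_n$ has $n+2$ digits in base $b$, all in $\{2,3,4\}$, with first and last digit 3. In particular the sets $\Lambda_n$ are disjoint. For $|\omega|\le\beta$,
$$|l+\omega|\in b^{n+1}[3,\,3.1]\quad(l\in\Lambda_n),\qquad |l+\omega|\in b^u[0.9,\,1.1]\quad(l\ne0\text{ even}),\tag{2}$$
where $u$ is the largest index with $\epsilon_u\neq0$. Also
$$s_n^2:=\sum_{l\in\Lambda_n}r_n(l)^2=\tfrac12\left(\tfrac32\right)^n,\qquad\sum_lr_n(l)^2=3s_n^2.$$

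Set
$$a_n=(6/5)^n,\qquad c_n=a_n/s_n,\qquad\Gamma^2=\sum_{n\ge1}(32n+17)a_n^{-2}.$$
Since $(6/5)^2<3/2$, we can fix $n_0\ge2$ with
$$\sum_{n\ge n_0}c_n<\frac1{4\Gamma}.\tag{3}$$
From now on $n,n'\ge n_0$. Let
$$\beta_n=b^{-n^2},\qquad A_n=\{\omega:\beta_{n+1}<|\omega|<\beta_n\},\qquad h_n(\omega)=(1-|\omega|/\delta_n)_+,$$
where $\delta_{n_0}=\beta_{n_0}$ and $\delta_n=2\beta_n$ for $n>n_0$. On $A_n$ we have $h_n\ge1/2$, except where $|\omega|>\beta_{n_0}/2$, and there only $h_{n_0}$ is non-zero. Hence
$$\text{on }A_n:\qquad h_{n'}\le2h_n\ \text{ for all }n',\qquad h_{n'}=0\ \text{ for }n'>n+1.\tag{4}$$

We shall need to know how the set
$$S=\bigcup_n\{l+\omega:\ l\ne0,\ r_n(l)\ne0,\ |\omega|<\delta_n\}$$
meets its dyadic dilates. Let $S^{\rm odd}$ be the part of $S$ with $l$ odd.

**Lemma 3.1.** (i) *If $l\in\Lambda_n$, $|\omega|\le\beta$ and $j\ge1$, then $2^{-j}(l+\omega)$ has distance greater than $\beta$ from every non-zero integer.*

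(ii) *$2^jS^{\rm odd}\cap S=\emptyset$ for $j\ne0$.*

(iii) *$S$ is a disjoint union of sets $S_M$, $M\ge0$, each of which has pairwise disjoint dyadic dilates, such that for all $n$ and $|\omega|\le\beta$,*
$$\sum_{l:\ l+\omega\in S_M}r_n(l)^2\le C(2/3)^{M/2}s_n^2.$$

*Proof.* (i) We may take $l>0$. Suppose that $|2^{-j}(l+\omega)-k|\le\beta$ with $k\ne0$, and write $j=16p+i$, $0\le i\le15$. Then
$$|b^{-p}l-2^ik|<1/b.$$
If $p=0$, then $l=2^ik$ is even, which is false. If $p\ge1$, then $l\ge b^{p-1}$, so $l$ has a digit in position $p-1$. The fractional part of $b^{-p}l$ therefore lies in $[2/b,5/b)$, again a contradiction.

(ii) By (i), no two points of $S^{\rm odd}$ have ratio $2^j$ with $j\neq0$. By (2), no point of $S^{\rm odd}$ has such a ratio to a point of $S\setminus S^{\rm odd}$.

(iii) Let $S_M$ consist of those $\xi\in S$ for which exactly $M$ of the points $2^{-j}\xi$, $j\ge1$, lie in $S$. This number is finite. It increases strictly along the points of a dyadic orbit which lie in $S$, so the dilates of $S_M$ are disjoint.

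The estimate is clear for $M=0$. For $M\ge1$, only even $l$ contribute, by (i). On even $l$, the numbers $r_n(l)^2/(2s_n^2)$ give the distribution of $\sum\epsilon_ib^i$ with independent digits and $\mathbb P(\epsilon_i=0)=2/3$. Condition on the top index $u$.

Suppose that $l+\omega\in S$ and $2^{-j}(l+\omega)=l'+\omega'\in S$. By (ii), $l'$ is even. Let $k\ge1$ be its top index. By (2), $2^j=b^p$ with $p=u-k$. Since $l'$ occurs only in products $R_{n'}$ with $n'\ge k$, we have $|\omega'|\le2b^{-k}$. Thus
$$|l-b^pl'|\le2b^{p-k}+\beta.$$
The residue of $l$ modulo $b^p$ of least modulus is $\sum_{i<p}\epsilon_ib^i$. It follows that $\epsilon_i=0$ for $\max(p-k,0)<i<p$. For given $p$, this has probability $(2/3)^{\min(p,k)-1}$.

If there are $M$ such values of $p$, a middle one satisfies $p\ge M/2$ and $k\ge M/2$. The total probability is therefore at most $2\sum_{i\ge M/2}(2/3)^{i-1}$. ∎

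### 3.2. An orthogonal wavelet.

We modify the Shannon scaling function on a small set of frequencies. Call a coset $t+\mathbb Z$ *special* if it contains a point
$$2^{-j}(l+\omega)\ \text{ of modulus at least }\beta,\qquad j\ge1,\ l\in\Lambda_n,\ \omega\in A_n,\tag{5}$$
and *ordinary* otherwise.

For a special coset, Lemma 3.1(i) shows that none of $t,2t,\dots,2^{j-1}t$ lies in $(-\beta,\beta)+\mathbb Z$, while $2^jt\equiv\omega\pmod 1$. So the coset determines $j$, $\omega$, $n$ and the class of $l$ modulo $2^j$. Its points are $2^{-j}(l'+\omega)$ with $l'\equiv l\pmod{2^j}$. On it we define
$$\hat\varphi\big(2^{-j}(l'+\omega)\big)=\frac{r_n(l')}{s_n(l,j)},\qquad s_n(l,j)^2=\sum_{l''\equiv l\ ({\rm mod}\ 2^j)}r_n(l'')^2.\tag{6}$$
On ordinary cosets we let $\hat\varphi$ be the indicator function of $(-1/2,1/2)$.

**Lemma 3.2.** *The function $\hat\varphi$ satisfies the hypotheses of Fact A. The resulting $\tau$ is even, takes values in $[0,1]$ and vanishes on $(-\beta,\beta)$. For $\omega\in A_n$,*
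$$\tau(l+\omega)=\begin{cases}r_n(l)/s_n,&l\text{ odd},\\0,&l\text{ even}.\end{cases}\tag{7}$$

*Proof.* The function $\hat\varphi$ is even, and its squares sum to 1 on each coset. Cosets which meet $(-\beta,\beta)$ are ordinary, so $\hat\varphi=1$ on this interval. We must show that on each coset $\hat\varphi(2\xi)$ is a non-negative constant times $\hat\varphi(\xi)$.

On a special coset with $j\ge2$, (6) gives the constant $s_n(l,j)/s_n(l,j-1)$. If $j=1$, then $2\xi=l'+\omega$ with $l'$ odd. This point lies in an ordinary coset, and the constant is 0.

On an ordinary coset it suffices to show that $\hat\varphi(2\xi)=0$ when $|\xi|>1/2$. Otherwise $2\xi$ has the form (5). Then so does $\xi$, and its coset is special, a contradiction.

The assertions about $\tau$ follow from (1), (6) and $s_n(l,1)=s_n$. ∎

### 3.3. Removing the jumps.

The wavelet $\eta$ is not integrable, because $\tau$ has jumps. We multiply by a periodic function which vanishes at all of them. Let
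$$K=\Big\{\sum_{i\ge1}d_ib^{-i}:d_i\in\{-4,\dots,4\}\Big\},\qquad D=\mathbb Z+\bigcup_{i=0}^{15}2^iK.$$
The set $D$ is closed, symmetric and periodic, and $2D\subset D$. It contains $0$, $1/2$, $\beta$ and every $\beta_n$. It also contains the points $2^{-j}(l\pm\beta_{n'})$ for $j\ge0$ and $l\in\Lambda_n$, as one sees by writing $2^{-j}=2^ib^{-p}$.

Call the components of $\mathbb R\setminus D$ *gaps*. All intervals in the definition of $\hat\varphi$ have their endpoints in $D$, so $\hat\varphi$ is constant on each gap. Since $2D\subset D$, the same holds for $\hat\varphi(\xi/2)$. Thus $\tau$ has a constant value $\tau_I$ on each gap $I$.

The set $K$ is a union of $9^p$ translates of $b^{-p}K$ by multiples of $b^{-p}$. An interval of length $b^{-p}$ meets at most three of them, and $9\le b^{1/4}$. Hence, for any interval $I_0$ and $0<\delta\le|I_0|\le1$, the set $D\cap I_0$ is covered by $C(|I_0|/\delta)^{1/4}$ intervals of length $\delta$.

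In particular $D$ is null. Also, $I_0$ contains at most $C(|I_0|/\delta)^{1/4}$ gaps longer than $\delta$, and the points of $I_0$ within $\delta$ of $D$ have measure at most $C|I_0|^{1/4}\delta^{3/4}$. Put
$$v(\xi)=\operatorname{dist}(\xi,D)^{1/3}.$$
Summing over dyadic values of $\delta$ gives
$$\sum_{\text{gaps }I\subset I_0}|I|^{1/3}\le C|I_0|^{1/3},\qquad\frac1{|I_0|}\int_{I_0}v^{-2}\le C|I_0|^{-2/3}.\tag{8}$$
It follows that $v^2\in A_2$. Indeed, if $\operatorname{dist}(I_0,D)\ge|I_0|$, then $v$ varies by a bounded factor on $I_0$. Otherwise $v^2\le(2|I_0|)^{2/3}$ there, and (8) applies.

**Lemma 3.3.** *The function $\zeta=v\cdot\eta$ is real and belongs to every $H^s$. There is $G\in L^1$ such that $G>|\zeta|$ everywhere, $G(x)=O(1/|x|)$, and $\hat G$ is supported in $[-\beta_{n_0}/2,\beta_{n_0}/2]$.*

*Proof.* The function $\zeta$ is real because $v\tau$ is even. By (1) and (5), $\tau$ vanishes outside $(-1,1)$ and the intervals
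$$2^{1-j}(l-\beta_n,\,l+\beta_n),\qquad l\in\Lambda_n,\quad1\le j\le Cn.$$
For each $n$ there are at most $C4^n$ of these. They have length at most $2\beta_n$, have endpoints in $D$, and lie in $|\xi|\le4b^{n+1}$. Since $\beta_n=b^{-n^2}$, we get $\zeta\in H^s$ for all $s$. By (8),
$$\sum_I\tau_I|I|^{1/3}\le C+C\sum_n4^n\beta_n^{1/3}<\infty.\tag{9}$$

On a gap $I$, the function $v$ is $|I|^{1/3}$ times a rescaled copy of $\min(t,1-t)^{1/3}$, $0\le t\le1$. One integration by parts shows that the Fourier transform of the latter is $O((1+|x|)^{-4/3})$. Hence
$$|\zeta(x-\tfrac12)|\le CZ(x),\qquad Z(x)=\sum_I\tau_I|I|^{4/3}(1+|I||x|)^{-4/3}.$$
By (9), $Z$ is positive, bounded, integrable and $O(1/|x|)$. Since $|I|\le1$, we also have $Z(x-y)\ge(1+|y|)^{-4/3}Z(x)$.

Take a non-zero Schwartz function $\chi\ge0$ with $\hat\chi$ supported in $[-\beta_{n_0}/2,\beta_{n_0}/2]$. Then $Z*\chi$ is at least a positive constant times $Z$. A large multiple of $(Z*\chi)(x+\frac12)$ serves as $G$. ∎

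### 3.4. The positive function.

Let $F_n\ge0$ be the Fejér kernel with $\hat F_n=h_n$. Choose $0<\varepsilon<1$ with
$$\varepsilon\|G\|_1<\frac1{4\Gamma},\tag{10}$$
and define
$$P(x)=\sum_nc_n(F_nR_n)(x+\tfrac12),\qquad\Psi=P+\varepsilon(\zeta+G),\qquad\psi=\Psi\Big/\!\int\Psi.$$

*Proof of Theorem 1.1(i).* We have $P\ge0$ and $0<\zeta+G<2G$. Also $\int F_nR_n=1$, so $\int P=\sum c_n<\infty$. Thus $\psi$ is a strictly positive density.

The Fourier transform of $F_nR_n$ is bounded by 1. It is supported on $3^{n+1}$ intervals of length at most $4\beta_n$ in $|\xi|\le4b^{n+1}$. So the series for $P$ converges in every $H^s$.

Finally, $R_n\le2^{n+1}$ and $F_n(x)\le\delta_n^{1-\gamma}|x|^{-\gamma}$ for $0<\gamma<1$. Hence $P(x)=O(|x|^{-\gamma})$. Lemma 3.3 supplies the smoothness and decay of $\zeta+G$. ∎

Let $w_1$ be the 1-periodic function equal to $a_nh_n$ on $A_n$, and to 0 for $\beta_{n_0}\le|\omega|\le1/2$. Our multiplier is
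$$w=w_1+\varepsilon v.$$

**Lemma 3.4.** *$w^2\in A_2$.*

*Proof.* Both $w^2$ and $w^{-2}$ are integrable over a period, since $\sum a_n^2\beta_n<\infty$ and $w\ge\varepsilon v$. So we need only consider intervals $I$ with $|I|\le\beta_{n_0}/10$. We work modulo 1, and there are three cases.

Suppose that $I$ is within $|I|$ of 0. Choose $n$ with $\beta_{n+1}<2|I|\le\beta_n$. Then $w\ge a_n/2$ on $I$, and
$$\int_Iw^2\le C|I|a_n^2+C\sum_{n'>n}\beta_{n'}a_{n'}^2\le C|I|a_n^2.$$

Suppose that $I$ is within $|I|$ of one of the points $\pm\beta_{n_0}$. These belong to $D$, and $w_1$ vanishes at least linearly at them. So $w\le C|I|^{1/3}$ on $I$, and the required bound follows from $w\ge\varepsilon v$ and (8).

In the remaining case $w_1$ is comparable on $I$ to a constant $\lambda\ge0$, with absolute bounds. The product of the two averages is then at most
$$C\big(\lambda^2+\varepsilon^2\operatorname{avg}_Iv^2\big)\min\big(\lambda^{-2},\ \varepsilon^{-2}\operatorname{avg}_Iv^{-2}\big).$$
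This is bounded because $v^2\in A_2$. ∎

### 3.5. From the orthogonal wavelet to the positive one.

Write $B_R$ for the subspace of functions in $L^2$ whose Fourier transforms vanish outside $[-R,R]$.

**Proposition 3.5.** *There is a bounded invertible operator $T$ on $L^2(\mathbb R)$ such that $T(w\cdot\eta)_{jk}=\Psi_{jk}$ for all $j,k$, and $T^{-1}B_R\subset B_{2bR}$ for all $R>0$.*

*Proof. Step 1: decomposition.* For $|\omega|\le1/2$,
$$\hat P(l+\omega)=e^{\pi i(l+\omega)}\sum_{n'}c_{n'}h_{n'}(\omega)r_{n'}(l).$$
Write $P=P_0+P_1$, where $P_0$ is the part with $l=0$. For $\omega\in A_n$, (7) and the disjointness of the sets $\Lambda_{n'}$ show that the fibres of $P_1$ and $\eta$ have inner product $c_ns_nh_n(\omega)=w_1(\omega)$. Thus every fibre of
$$Q=P_1-w_1\cdot\eta$$
is orthogonal to the corresponding fibre of $\eta$. Also $\hat Q$ vanishes outside $S$. Define $q$ and $g$ by
$$\hat q=\hat Q/w,\qquad\hat g=(\hat P_0+\varepsilon\hat G)/w.$$
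Then
$$\Psi=w\cdot(\eta+q+g).\tag{11}$$
We shall show that $U\eta_{jk}=q_{jk}$ and $E\eta_{jk}=g_{jk}$ define bounded operators, and take $T=I+U+E$.

*Step 2: $U$ is bounded.* By (4) and the geometric growth of $a_n$,
$$\sum_{n'}c_{n'}s_{n'}h_{n'}\le2h_n\sum_{n'\le n+1}a_{n'}\le15\,w_1\qquad\text{on }A_n.\tag{12}$$
So the fibres of $P_1$, and hence those of $Q$, have norm at most $Cw_1$.

Let $\hat q_M=\hat q\,1_{S_M}$. For $M\ge1$ we have $\hat Q=\hat P_1$ on $S_M$, since $S^{\rm odd}\subset S_0$. By (12) and Lemma 3.1(iii), the fibres of $q_M$ have norm at most $C(2/3)^{M/4}$, for every $M\ge0$.

The map $\eta_{jk}\mapsto(q_M)_{jk}$ therefore has at most this norm on each $W_j$. The images of different $W_j$ are orthogonal, since the dilates of $S_M$ are disjoint. So the same bound holds on $L^2$. Summing over $M$ shows that $U$ is bounded.

*Step 3: $\|E\|<1$.* The function $\hat g$ is supported in $[-\beta_{n_0},\beta_{n_0}]$. On $A_n$ we have $|\hat P_0|\le2h_n\sum c_{n'}$ by (4), and $w\ge a_n/2$ wherever $\hat G\ne0$. Hence
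$$|\hat g|\le\kappa/a_n\ \text{ on }A_n,\qquad\kappa=2\sum_{n'} c_{n'}+2\varepsilon\|G\|_1.$$
By (3) and (10), $\kappa\Gamma<1$. A dyadic orbit meets $A_n$ at most $32n+17$ times. Parseval's formula at each scale now gives
$$\sum_{j,k}|\langle f,g_{jk}\rangle|^2=\int|\hat f(\xi)|^2\sum_j|\hat g(2^{-j}\xi)|^2d\xi\le\kappa^2\Gamma^2\|f\|_2^2.$$
Thus $\|E\|\le\kappa\Gamma<1$.

The fibres of $q$ and $g$ are bounded. By continuity,
$$U(\alpha\cdot\eta)=\alpha\cdot q,\qquad E(\alpha\cdot\eta)=\alpha\cdot g\qquad(\alpha\in L^2(0,1)).\tag{13}$$
Both operators commute with dilation by 2. Together with (11), this gives $T(w\cdot\eta)_{jk}=\Psi_{jk}$.

*Step 4: $T$ is invertible.* Let $Y_0\subset W_0$ consist of the functions $\alpha\cdot\eta$ with $\alpha$ supported in $\mathbb Z+\bigcup_nA_n$. Let $Y_j\subset W_j$ be its dilates and $Y=\bigoplus_jY_j$. By (13), both $U$ and $E$ vanish on $Y^\perp$.

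Each $\alpha\cdot q$ is orthogonal to $Y_0$ by Step 1. For $j\ne0$, the Fourier transforms of functions in $Y_j$ are supported in $2^jS^{\rm odd}$, by (7). So $\alpha\cdot q$ is orthogonal to $Y_j$ by Lemma 3.1(ii). By dilation, the whole range of $U$ lies in $Y^\perp$. It follows that
$$U^2=0,\qquad EU=0.$$
Therefore
$$T=(I+E)(I+U),\qquad T^{-1}=(I-U)(I+E)^{-1}.\tag{14}$$

*Step 5: frequencies.* Let $f\in B_R$. Its projection on $Y_j$ is the dilate of some $\alpha\cdot\eta$. By (2) and (7), $\alpha$ vanishes on $A_n$ unless $3b^{n+1}2^j\le R$.

Over $A_n$, the fibres of $q$ involve only frequencies $|\xi|\le3.1\,b^{n+2}$, by (2) and (4). Those of $g$ involve only $|\xi|\le\beta$. Hence $UB_R\subset B_{2bR}$ and $EB_R\subset B_R$. The Neumann series for $(I+E)^{-1}$ and (14) complete the proof. ∎

*Proof of Theorem 1.1(ii)–(iv).* By Lemma 3.4 and Fact B, the functions $(w\cdot\eta)_{jk}$, $k=0,1,-1,\dots$, are a Schauder basis of $W_j$. The basis constant is independent of $j$.

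In an enumeration as in (ii), each partial sum operator of the full system is an orthogonal direct sum of partial sum operators on the spaces $W_j$. These are uniformly bounded, and the system is complete, so it is a Schauder basis of $L^2$. Applying $T$ and normalizing proves (ii).

If $\Pi_j$ is the orthogonal projection on $W_j$, then $\Delta_j=T\Pi_jT^{-1}$. This proves (iii).

Since $\hat\eta$ vanishes on $(-\beta,\beta)$, the projection $\Pi_j$ annihilates $B_{2^j\beta}$. So $\Delta_j$ annihilates $B_{c2^j}$ with $c=\beta/(2b)$. The operators $\sum_{j\ge J}\Delta_j$ have norm at most $\|T\|\|T^{-1}\|$, and therefore
$$\Big\|\sum_{j\ge J}\Delta_jf\Big\|_2^2\le C\int_{|\xi|>c2^J}|\hat f|^2\le C_s2^{-2Js}\|f\|_{H^s}^2.$$
This is (iv). ∎

## 4. Decay.

The slow decay of $\psi$ cannot be avoided. The reason is the spanning phenomenon of [F-O] and [B-L], and we include a short proof of the form we need. For a density $g$, let $g^\sharp=\sum_kg(\cdot-k)$ be its periodization. A *dyadic mixture* of $g$ is a density
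$$f(x)=\sum_{j,k}\pi_{jk}\,2^jg(2^jx-k),\qquad\pi_{jk}\ge0,\quad\sum_{j,k}\pi_{jk}=1.\tag{15}$$

**Proposition 4.1.** *Let $g$ be a density with $g^\sharp\in L^2(0,1)$. Then $g$ is the limit, in $L^2$ and in $L^1$, of dyadic mixtures of $g$ which use only scales $j\ge1$. If $g^\sharp\le M$, these mixtures may be taken to be bounded by $M^2$.*

*Proof.* Let $X,X'$ be independent with density $g$, and let $m_k=\mathbb P(\lfloor2^JX\rfloor=k)$. The variable $2^{-J}(\lfloor2^JX\rfloor+X')$ has density
$$f_J(x)=\sum_km_k2^Jg(2^Jx-k),$$
and it tends to $X$ as $J\to\infty$. By the Cauchy–Schwarz inequality,
$$f_J(x)^2\le g^\sharp(2^Jx)\sum_k(2^Jm_k)^2g(2^Jx-k).$$
Integrating gives $\|f_J\|_2\le\|g^\sharp\|_{L^2(0,1)}\|g\|_2<\infty$. Hence $f_J\to g$ weakly in $L^2$.

By Mazur's theorem, convex combinations of the $f_J$, $J\ge1$, converge to $g$ in $L^2$. A subsequence converges almost everywhere, and so in $L^1$ by Scheffé's lemma. If $g^\sharp\le M$, then $2^Jm_k\le M$ and $f_J\le M^2$. ∎

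For such a $g$, the function $g_{00}$ lies in the closed span of the other $g_{jk}$. The system is therefore not a basis in any order.

**Corollary 4.2.** *If $0\le g(x)\le C(1+|x|)^{-\gamma}$ with $\gamma>1$, then no ordering of $\{g_{jk}\}$ is a Schauder basis of $L^2(\mathbb R)$.*

## 5. Density estimation.

Mixtures of the form (15) combine all scales, and they remain non-negative when terms are discarded. But for the familiar kernels a sample cannot reveal which scales are present. For $\psi$ it can.

Let $\psi^*_{jk}\in L^2$ represent the coefficient functionals of our basis. Their norms are uniformly bounded, since the $\psi_{jk}$ form a Schauder basis and all have the same norm. Given an independent sample $X_1,\dots,X_N$ from $f$, put
$$\widehat\pi_{jk}=\frac{2^{-j/2}}N\sum_{i=1}^N\psi^*_{jk}(X_i).$$

**Corollary 5.1.** (i) *The weights of a square integrable dyadic mixture $f$ of $\psi$ are uniquely determined by $f$, and $\widehat\pi_{jk}$ is unbiased for $\pi_{jk}$. If $f$ is bounded, then*
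$$\mathbb E(\widehat\pi_{jk}-\pi_{jk})^2\le C\,2^{-j}\|f\|_\infty/N.$$

(ii) *Let $g$ be a density with $g^\sharp\le M$. For every $N$, every estimator of $\pi_{00}$ has maximal mean square error at least $1/4$ over the dyadic mixtures of $g$ bounded by $M^2$.*

*Proof.* (i) The partial sums of (15) lie between 0 and $f$, so they converge to $f$ in $L^2$. Thus (15) is the basis expansion of $f$, and $2^{j/2}\pi_{jk}=\int f\psi^*_{jk}$. The variance of $\psi^*_{jk}(X_1)$ is at most $\|f\|_\infty\|\psi^*_{jk}\|_2^2$.

(ii) The density $g$ is a mixture with $\pi_{00}=1$. By Proposition 4.1, it is an $L^1$ limit of admissible mixtures with $\pi_{00}=0$. For fixed $N$, the corresponding laws of the sample converge in total variation. The claim follows from $t^2+(1-t)^2\ge1/2$. ∎

Part (ii) applies to the Gaussian density, to the B-splines and to the normalized function $\rho_r$ of [W-S].

A general density may have negative coefficients in our basis, so its partial sums need not be densities. The constants in the construction are also far too large for numerical use. We do not know whether non-negative mother wavelets exist for $L^p(\mathbb R)$ when $1<p<\infty$ and $p\ne2$.
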